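# Ordered boosting learns only at a logarithmic rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered boosting, the idealized algorithm behind CatBoost, computes the residual of each example with a model trained only on earlier examples. It was designed to remove the bias that plain boosting incurs by reusing data, but its consistency and its rate have remained open. We answer both questions for the squared loss by treating the algorithm as a causally masked attention network. With kernel base learners, it is consistent up to boosting time $\ln^2n/(4\ln2)$, and this constant is sharp. Its optimally tuned risk on Sobolev classes is a power of $1/\ln n$, while plain boosting attains a power of $1/n$. With any regression tree learner, it diverges after time of order $\ln^3n$, even when estimating a constant. Finally, we give an ordered variant that is minimax optimal and has an exponentially small reuse bias.

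## 1 Introduction

Gradient boosting (Friedman, 2001) is a standard method for tabular data. Each round fits a base learner to the residuals of the current model. These residuals come from the examples that trained the model, so their distribution differs from that of test residuals.

Prokhorenkova et al. (2018) named this effect *prediction shift* and showed in a two-round example that it causes a bias of order $1/n$. Their remedy, *ordered boosting*, keeps one model for every prefix of the data and evaluates each residual with a model that has not seen that example. The obstacle they identify is computational, and the CatBoost library implements a cheaper modification.

Their analysis leaves the statistical behavior of ordered boosting open. Does it remove the bias? Is it consistent? Does it keep the minimax rates of plain boosting? We know of no earlier answer to any of these questions.

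Our approach comes from the theory of in-context learning. Ding et al. (2024) showed that a causal attention mask turns gradient descent into a triangular linear system, whose solution is online gradient descent. Ordered boosting has almost the same structure. Our contributions are the following.

- We represent kernel ordered boosting exactly as a contour integral of online gradient descent runs. It follows that, from three rounds on, its bias has larger order than that of plain boosting.
- We find the sharp consistency threshold for kernel learners and the exact logarithmic rate on Sobolev classes. Neither averaging over permutations nor oracle stopping restores a polynomial rate. We also prove a sharp divergence threshold and a logarithmic lower bound for arbitrary tree learners.
- We show that discounting and averaging give a minimax optimal algorithm in which no residual is computed by a model that has seen its example.

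## 2 Background

This section fixes the setting and recalls the result on causal attention that we build on. Other related work appears in Appendix A.

### 2.1 Plain and ordered boosting

Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $Y^2=\mathbb Ey^2<\infty$, and let $f^*(x)=\mathbb E[y\mid x]$. Write $\|\cdot\|$ for the $L^2$ norm under the law of $x$, and $\mathcal R(M)=\mathbb E\|M-f^*\|^2$ for the risk. We run $T$ rounds with learning rate $\eta\in(0,1]$, and set
$$\tau=\eta T,\qquad L=\ln n .$$
We call $\tau$ the boosting time. Ordered boosting (Prokhorenkova et al., 2018, Algorithm 1) starts from $M_j^{(0)}=0$, keeps $M_0^{(t)}=0$, and updates
$$M_j^{(t+1)}=M_j^{(t)}+\eta\,\mathrm{Learn}\Big(\big(x_i,\;y_i-M_{i-1}^{(t)}(x_i)\big)_{i\le j}\Big),\qquad 1\le j\le n. \tag{1}$$
It returns $M_n^{(T)}$. We omit its initial random permutation, which does not change the law of the sample. Plain boosting keeps only $M_n$ and uses it for every residual.

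### 2.2 Base learners

A *tree learner* is any rule, greedy or randomized, that partitions the feature space and predicts the mean residual in each occupied cell.

A *kernel learner* maps $(x_i,R_i)_{i\le j}$ to $\frac1j\sum_{i\le j}R_ik_{x_i}$. Here $k_x=k(x,\cdot)$, and $k$ is a measurable kernel with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Let $\Sigma f=\mathbb E[f(x)k_x]$. With a fresh sample in every round, boosting would have mean
$$f_T=\big(I-(I-\eta\Sigma)^T\big)f^*.$$
We call $\mathbb EM-f_T$ the *reuse bias* of an estimator $M$.

For $r\ge1/2$, let $\mathcal F_r=\{\Sigma^rh:\|h\|\le1\}$. On this class,
$$\|f_T-f^*\|\le\sup_{\lambda\ge0}\lambda^re^{-\lambda\tau}\le(r/\tau)^r .$$

In the *Sobolev model*, $x$ is uniform on $\mathbb R/\mathbb Z$ and $y=f^*(x)+\epsilon$ with independent standard Gaussian noise. The kernel is $k(x,x')=\sum_{p\in\mathbb Z}\lambda_pe_p(x-x')$, where $e_p(x)=e^{2\pi\mathrm ipx}$ and
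$$\lambda_{-p}=\lambda_p\asymp(1+|p|)^{-2s},\qquad \textstyle\sum_p\lambda_p=1,\qquad s>1/2.$$
The minimax rate on $\mathcal F_r$ is $n^{-4rs/(4rs+1)}$, and early-stopped plain boosting attains it (Raskutti et al., 2014; Blanchard and Mücke, 2018).

### 2.3 Causal attention

Ding et al. (2024) show that a causal linear transformer, under a standard parameter construction, maintains one linear predictor per position:
$$v_j^{(t+1)}=v_j^{(t)}+\frac\eta n\sum_{i\le j}\big(y_i-\langle v_i^{(t)},x_i\rangle\big)x_i .$$
Its stationary equations are triangular, and solving them by substitution is online gradient descent. Their Appendix D treats the normalization $\eta/j$.

With that normalization, and with $v_{i-1}$ in place of $v_i$, this is (1) for the linear kernel. The change of index removes the diagonal of the system. The first residual then stays at $y_1$ forever, so there is no stationary point to analyze.

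## 3 Ordered boosting as an online learner

We allow general weights $\gamma_{ji}=\alpha_i\prod_{l=i+1}^j(1-\alpha_l)$:
$$M_j^{(t+1)}=M_j^{(t)}+\eta\sum_{i\le j}\gamma_{ji}\big(y_i-M_{i-1}^{(t)}(x_i)\big)k_{x_i}. \tag{2}$$
The choice $\alpha_j=1/j$ gives $\gamma_{ji}=1/j$ and recovers (1). It is our default.

Each round multiplies the residual vector by $I-\eta S$, where $S_{ji}=\gamma_{j-1,i}k(x_i,x_j)$ for $i<j$ and $S_{ji}=0$ otherwise. In place of a stationary equation, we solve $(I+zS)R=y$ for every complex $z$. Substitution gives $R_j=y_j-W_{j-1}(x_j)$, where
$$W_0=0,\qquad W_j=(1-\alpha_j)W_{j-1}+\alpha_jz\big(y_j-W_{j-1}(x_j)\big)k_{x_j}. \tag{3}$$
This is online gradient descent for ridge regression with penalty $1/z$. Its population target is $w=z(I+z\Sigma)^{-1}\Sigma f^*$.

For $\varphi(z)=\sum_m\varphi_mz^m$ analytic near zero, define
$$\ell_T(\varphi)=\sum_{m\le T}\binom Tm\eta^m\varphi_m=\frac1{2\pi\mathrm i}\oint\Big(1+\frac\eta z\Big)^T\varphi(z)\frac{dz}z. \tag{4}$$

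**Proposition 1.** *For every choice of $(\alpha_j)$, we have $M_j^{(T)}=\ell_T(W_j)$ and $f_T=\ell_T(w)$.*

*Proof.* Unrolling (3) gives $W_j=z\sum_{i\le j}\gamma_{ji}(y_i-W_{i-1}(x_i))k_{x_i}$. Pascal's rule gives $\ell_{t+1}(z\varphi)=\ell_t(z\varphi)+\eta\ell_t(\varphi)$. Hence $\ell_t(W_j)$ satisfies (2), and it vanishes at $t=0$. The second identity is the binomial theorem applied to $w=-\sum_{m\ge1}(-z\Sigma)^mf^*$. ∎

The remaining proofs are in Appendix B. A first consequence concerns the bias.

**Proposition 2.** *For fixed $\eta$ and $T\ge2$, as $n\to\infty$,*
$$\mathbb EM_n^{(T)}-f_T=\frac{(-L)^{T-2}}{(T-2)!\,n}\Big((\eta\Sigma)^Tf^*+o(1)\Big).$$

Plain boosting has reuse bias $O(1/n)$ for fixed $T$. Indeed, it is a polynomial in empirical averages, and only an $O(1/n)$ fraction of its terms repeat an index.

For an example, take $k\equiv1$, $y\equiv1$ and $\eta=1$. Plain boosting is exact after one round. The first three outputs of ordered boosting are $1$, then $1+\frac1n$, then $1+\frac1n\big(2-\sum_{j<n}\frac1j\big)$. The uncorrected first residual spreads through the later models.

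## 4 Convergence of ordered boosting

We now determine how long the algorithm can run before this effect dominates, and what it can learn in that time.

### 4.1 Kernel learners

**Proposition 3.** *Let $\eta$ and $T$ depend on $n$.*

*(a) For every kernel and distribution, if $\tau\to\infty$ and $\limsup\tau/L^2<\frac1{4\ln2}$, then $\mathcal R(M_n^{(T)})\to\inf_{h\in\mathcal H}\|h-f^*\|^2$.*

*(b) In the Sobolev model, for every $f^*$, if $\liminf\tau/L^2>\frac1{4\lambda_0\ln2}$, then $\mathcal R(M_n^{(T)})\to\infty$.*

Since $\lambda_0$ can be arbitrarily close to 1, the constant in (a) is best possible.

The constant arises as follows. At $z=\rho>0$, the first $\rho/2$ steps of (3) overshoot and can amplify an error by about $2^\rho$. The weight in (4) is about $e^{\tau/\rho}$. The product has minimum $e^{2\sqrt{\tau\ln2}}$, which must be compared with the weight $1/n$ of one example.

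The short horizon determines the rate.

**Proposition 4.** *In the Sobolev model, let $\widehat M$ average $N$ runs of ordered boosting on independent random permutations of the sample. Uniformly in $1\le N\le n$,*
$$\inf_{\eta,T}\ \sup_{f^*\in\mathcal F_r}\mathcal R(\widehat M)\asymp(\ln n)^{-4r}.$$

Thus risk $\varepsilon$ requires $\exp(\Theta(\varepsilon^{-1/(4r)}))$ examples, against polynomially many for plain boosting. The gap persists with high probability and under every stopping rule.

**Proposition 5.** *Fix $\eta$ and a Sobolev model with $\min k>0$. There are $f^*\in\mathcal F_r$ and $C<\infty$ such that*
$$\mathbb P\Big(\inf_T\|M_n^{(T)}-f^*\|\ge(\ln n)^{-C}\Big)\to1 .$$

### 4.2 Tree learners

When $x$ is constant, every tree learner coincides with the kernel learner $k\equiv1$. This case already limits all of them.

**Proposition 6.** *Fix $\eta$ and any tree learner. In (a) and (b), let $x$ be constant and $y\sim\mathcal N(f^*,1)$.*

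*(a) If $\tau\to\infty$ and $\limsup\tau/L^3<(2-\eta)^2/\pi^2$, then $\mathcal R(M_n^{(T)})\to0$.*

*(b) If $\liminf\tau/L^3>(2-\eta)^2/\pi^2$, then $|M_n^{(T)}|\to\infty$ in probability.*

*(c) Suppose each tree splits $[0,1]$ into at most $K$ intervals, and $y=x+\epsilon$ with independent standard Gaussian noise. For all large $n$ and every $T$, some law of $x$ gives $\mathcal R(M_n^{(T)})\ge\eta^2/(12K^2\ln^6n)$.*

## 5 An optimal ordered variant

Proposition 1 suggests two changes. A small constant $\alpha_j$ prevents the overshoot, and averaging the online iterates reduces their variance. For even $n$ and $\tau\ge1$, run (2) with $\alpha_j=\alpha=1/(4\tau)$ and return
$$\overline M=\frac2n\sum_{j>n/2}M_j^{(T)} .$$
Every residual still comes from a model trained only on earlier examples.

**Proposition 7.** *Suppose the $p$-th largest eigenvalue of $\Sigma$ is $O(p^{-2s})$ with $s>1/2$, that $f^*\in\mathcal F_r$, and that $\operatorname{Var}(y\mid x)\le1$. Then*
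$$\|\mathbb E\overline M-f_T\|\le6\tau e^{-n/(32\tau)},\qquad \mathbb E\|\overline M-\mathbb E\overline M\|^2\le C\tau^{1/(2s)}/n .$$
*In particular, $\tau\asymp n^{2s/(4rs+1)}$ gives the minimax rate $\mathcal R(\overline M)=O(n^{-4rs/(4rs+1)})$, with reuse bias $\exp(-\Omega(n^{1/(2s+1)}))$.*

## 6 Conclusion

As originally defined, ordered boosting increases the order of the reuse bias and turns polynomial rates into logarithmic ones. With discounting and averaging, the same ordering principle makes the bias exponentially small and keeps the optimal rate.

Our negative results concern algorithm (1). They do not apply to the CatBoost library, which uses ordering to choose splits and computes final leaf values by plain boosting. We have not decided the boundary cases of the two thresholds, and Proposition 7 covers kernel learners only.

# Appendices

## A Related work

Bühlmann and Yu (2003) proved minimax rates for boosting with linear smoothers. Ustimenko et al. (2023) relate boosting with randomized symmetric trees to kernel gradient descent, and Dombry and Duchamps (2022) derive a large-sample limit for tree boosting. These works use plain residuals. The closest statistical result is Theorem 1 of Prokhorenkova et al. (2018), which compares plain boosting with boosting on fresh data and does not analyze (1).

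The passage from a causally masked iteration to an online learner is due to Ding et al. (2024). We apply it to the whole resolvent, which gives access to every finite round. Resolvent integrals are a classical tool for transient growth (Trefethen and Embree, 2005).

Kong and Valiant (2017) use powers of a strictly triangular Gram matrix to estimate spectral moments without bias. The weights $\gamma_{ji}$ also occur in the sequential particle systems of Du et al. (2023). For real $z>0$, recursion (3) is the algorithm of Kivinen et al. (2004). The variance argument for Proposition 7 adapts the analysis of averaged stochastic gradient descent (Polyak and Juditsky, 1992; Dieuleveut and Bach, 2016; Jain et al., 2018) to complex steps.

## B Proofs

All function spaces are complexified, and $\|\cdot\|\le\|\cdot\|_{\mathcal H}$. Positive constants $c,C$ may change between lines. Asymptotic arguments assume that $n$ is large.

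### B.1 Two tools

**Contours.** For $\rho\ge1$, let $\Gamma_\rho=\{z:|1+\eta/z|=1+\eta/\rho\}$. This is the circle with diameter $[-\frac{\eta\rho}{2\rho+\eta},\rho]$. On it, $(2\operatorname{Re}z+\eta)/|z|^2=(2\rho+\eta)/\rho^2$, so
$$|z|\le\rho,\qquad 2\operatorname{Re}z\ge2|z|^2/\rho-1. \tag{5}$$
Its length is at most $2\pi\rho$. For $\varphi$ analytic on and inside it, (4) gives
$$\|\ell_T(z\varphi)\|\le\rho\,e^{\tau/\rho}\max_{\Gamma_\rho}\|\varphi\|. \tag{6}$$

**Lemma 8.** *Let $\rho$ be an integer, $z\in\Gamma_\rho$, and $P_{i,m}=\prod_{j=i}^{m-1}\max(1,|1-z/j|^2)$ for $1\le i\le m$. Then:*

*(i) $P_{i,m}\le m/i$ if $i\ge\rho$;*

*(ii) $P_{i,m}\le m4^\rho$;*

*(iii) $P_{i,m}\le\rho4^\rho+me^{\pi\sqrt\rho}$.*

*Proof.* By (5),
$$|1-z/j|^2\le1+\frac1j+|z|^2\Big(\frac1{j^2}-\frac2{\rho j}\Big).$$
For $j\ge\rho/2$ this is at most $1+1/j$, which gives (i). For $j<\rho/2$ it is at most $(1+1/j)(\rho/j-1)^2$. The product $\prod_{j<\rho/2}(\rho/j-1)$ is a binomial coefficient with upper index $\rho-1$, which gives (ii).

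If $|z|^2\ge\rho$, the factors with $j\ge\rho$ equal 1, so $P_{i,m}\le\rho4^\rho$. Otherwise each factor is at most $(1+1/j)(1+\rho/j^2)$. The bound $\prod_{j\ge1}(1+a^2/j^2)=\sinh(\pi a)/(\pi a)\le e^{\pi a}$ then gives (iii). ∎

**Unrolling.** Take $\alpha_j=1/j$. Let $A_jh=h(x_j)k_{x_j}$ and
$$\Pi_i=\Big(I-\frac z{n-1}A_n\Big)\cdots\Big(I-\frac ziA_{i+1}\Big),\qquad\Pi_n=I .$$
Each $A_j$ is self-adjoint on $\mathcal H$ with spectrum in $[0,1]$, so $\|\Pi_i\|_{\rm op}^2\le P_{i,n}$. For $j\ge2$, recursion (3) reads $jW_j=(I-\frac z{j-1}A_j)(j-1)W_{j-1}+zy_jk_{x_j}$. Hence
$$M_n^{(T)}=\sum_{i\le n}y_ig_i,\qquad g_i=\frac1n\ell_T(z\Pi_ik_{x_i}). \tag{7}$$
The $g_i$ depend only on the features, and $g_n=\frac\tau nk_{x_n}$.

For $i\ge2$, set $\xi_i=z(y_i-w(x_i))k_{x_i}-w$, which has mean zero. Set $\xi_1=W_1-w$. Subtracting $w$ in the recursion gives, for $1\le J\le n$,
$$n(W_n-w)=J\,\Pi_J(W_J-w)+\sum_{i>J}\Pi_i\xi_i. \tag{8}$$
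For $i\ge2$, the term $\ell_T(\Pi_i\xi_i)$ depends on examples $i,\dots,n$ and has mean zero given the examples after $i$. These terms are therefore orthogonal in mean square.

On $\operatorname{Re}z\ge-1/2$, the function $w$ is analytic and $\|w\|_{\mathcal H}\le2|z|Y$. So $\|\xi_i/z\|_{\mathcal H}\le4\rho(|y_i|+Y)$ on $\Gamma_\rho$. For every $i\ge1$, (6) now gives
$$\mathbb E\|\ell_T(\Pi_i\xi_i)\|^2\le CY^2\rho^4e^{2\tau/\rho}\max_{\Gamma_\rho}P_{i,n}. \tag{9}$$

### B.2 Proof of Proposition 2

We have $\mathbb E\xi_1=z\Sigma f^*-w=z\Sigma w$. Independence and (8) with $J=1$ give
$$n(\mathbb EW_n-w)=z^2\Sigma^2(I+z\Sigma)^{-1}\prod_{j<n}(I-z\Sigma/j)\,f^* .$$
For fixed $m$, the $m$-th elementary symmetric polynomial of $1,\frac12,\dots,\frac1{n-1}$ is $(1+o(1))L^m/m!$. For $m\ge2$, the coefficient of $z^m$ above is thus $\frac{(-L)^{m-2}}{(m-2)!}(\Sigma^mf^*+o(1))$. In (4), the terms with $m<T$ are $o(L^{T-2})$, and the term $m=T$ gives the claim. ∎

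### B.3 Proof of Proposition 3

**(a)** Let $\tau\ge1$ and $q=e^{2\sqrt{\tau\ln2}}/n$. Apply (8) with $J=1$, and bound each term by (9).

For $i\ge\tau$, take $\rho=\lceil\tau\rceil$. Lemma 8(i) gives the bound $CY^2\tau^4n/i$.

For $i<\tau$, take $\rho=\lceil\sqrt{\tau/\ln2}\rceil$. Then $e^{2\tau/\rho}\le nq$, $4^\rho\le4nq$ and $\pi\sqrt\rho\le5\tau^{1/4}$. Lemma 8(iii) gives the bound $CY^2\tau^3n^2(q^2+qe^{5\tau^{1/4}})$.

Separating the term $i=1$ and using orthogonality for the others,
$$\mathbb E\|M_n^{(T)}-f_T\|^2\le CY^2\tau^4\Big(\frac Ln+q^2+qe^{5\tau^{1/4}}\Big). \tag{10}$$
Under the hypothesis, $q\le n^{-c}$ and $\tau^4e^{5\tau^{1/4}}=n^{o(1)}$, so (10) is polynomially small in $n$. Since $0\le(1-\eta\lambda)^T\le e^{-\lambda\tau}$ on $[0,1]$, the function $f_T$ converges to the projection of $f^*$ onto $(\ker\Sigma)^\perp$. This space is the $L^2$ closure of $\mathcal H$.

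**(b)** By (7) and independence of the noise, $\mathcal R(M_n^{(T)})\ge\sum_i\mathbb E\|g_i\|^2$. If $\tau>n^{3/2}$, then $\|g_n\|^2\ge\lambda_0^2n$. For $C\le\tau\le n^{3/2}$ we prove
$$\mathbb E\|g_1\|^2\ge\frac{c\,e^{4\sqrt{\lambda_0\tau\ln2}}}{n^2\tau^5L^2}, \tag{11}$$
which implies the claim.

*Step 1: projection.* Put $u=\lambda_0z$ and $\tau'=\lambda_0\tau$. On functions of $u$, the functional $\ell_T$ acts as (4) with learning rate $\lambda_0\eta$. Call this functional $\ell'$.

Fix $p\ne0$, to be chosen below, and let $\mu=\lambda_p/\lambda_0$ and $G=\int g_1\overline{e_p}$. We have
$$\mathbb Ek_{x_1}=\lambda_0e_0,\qquad\mathbb EA_j=\Sigma,\qquad\mathbb E\Big[e_p(x_{m+1})\Big(I-\frac zmA_{m+1}\Big)\Big]e_0=-\frac{z\lambda_p}me_p .$$
The factors in (7) are independent. So for $1\le m<n$,
$$\mathbb E[G\,e_p(x_{m+1})]=\frac{(-1)^m\mu}n\,b_m,\qquad b_m=\ell'\Big(u\binom umQ_m\Big),\qquad Q_m=\prod_{l=m+1}^{n-1}\Big(1-\frac{\mu u}l\Big).$$
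The variables $e_p(x_j)$ are orthonormal. Bessel's inequality gives
$$\mathbb E\|g_1\|^2\ge\mathbb E|G|^2\ge\frac{\mu^2}{n^2}\sum_{m=1}^{n-1}b_m^2 .$$

*Step 2: a generating function.* Let $\rho=\lceil\sqrt{\tau'/\ln2}\rceil$, $\theta=1-1/\rho$ and $\mathcal E=e^{2\sqrt{\tau'\ln2}}$. For $u$ on the contour $\Gamma_\rho$ of $\ell'$, Lemma 8(ii) gives $|\binom um|\le\rho2^\rho$ for all $m\ge1$. Also $|Q_m-1|\le2\mu\rho L$ whenever $\mu\rho L\le1$.

Using $\sum_{m\ge1}\theta^m\binom um=(1+\theta)^u-1$ and (6), we obtain
$$\Big|\sum_{m=1}^{n-1}\theta^mb_m-\ell'\big(u((1+\theta)^u-1)\big)\Big|\le2\mathcal E\rho^3\big(2\mu\rho L+e^{-n/\rho}\big). \tag{12}$$

*Step 3: the main term.* The series
$$\ell'\big(u((1+\theta)^u-1)\big)=\sum_{m\ge1}\binom T{m+1}(\lambda_0\eta)^{m+1}\frac{\ln^m(2-1/\rho)}{m!}$$
has nonnegative terms. Keep only $m=\lfloor\sqrt{\tau'\ln2}\rfloor$. Both $(1-m/\tau')^{m+1}$ and $(\ln(2-1/\rho)/\ln2)^m$ are bounded below. By Stirling's formula, this term is at least
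$$\frac{(\tau'-m)^{m+1}\ln^m(2-1/\rho)}{(m+1)!\,m!}\ge\frac{c\tau'}{m+1}\cdot\frac{m^{2m}}{m!^2}\ge c_0\mathcal E .$$

The polynomial decay of $\lambda_p$ lets us choose $p$ with $c\le\mu\rho^4L\le\min(1,c_0/16)$. Since $\rho=O(n^{3/4})$, the right side of (12) is then at most $c_0\mathcal E/2$. Cauchy–Schwarz and $\sum_m\theta^{2m}\le\rho$ give $\sum_mb_m^2\ge c\mathcal E^2/\rho$. With Step 1, this proves (11). ∎

### B.4 Proof of Proposition 4

Given the sample, the errors of the $N$ runs are i.i.d., so their expected inner products are nonnegative. Together with convexity, this gives
$$\mathcal R(M_n^{(T)})/N\le\mathcal R(\widehat M)\le\mathcal R(M_n^{(T)}).$$

For the upper bound, take $\eta=1$ and $T=\lfloor L^2/4\rfloor$. Then (10) is polynomially small uniformly on $\mathcal F_r$, and $\|f_T-f^*\|^2\le CL^{-4r}$.

For the lower bound, first let $\tau\ge L^2/(\lambda_0\ln2)$. By (11) and the bound on $g_n$, we have $\mathcal R(M_n^{(T)})\ge\lambda_0^2n$. Hence $\mathcal R(\widehat M)\ge\lambda_0^2$.

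For smaller $\tau$, choose $p\ne0$ with $\lambda_p\asymp L^{-2}$ and $\lambda_p\tau\le1/3$. Take $f^*=\sqrt2\lambda_p^r\cos(2\pi px)\in\mathcal F_r$. Then $\mathbb EW_j=V_j(z)f^*$, where
$$V_0=0,\qquad V_j=(1-1/j)V_{j-1}+\lambda_pz(1-V_{j-1})/j .$$
For a polynomial $V=\sum v_mz^m$, write $|V|_\tau=\sum|v_m|\tau^m$. Induction gives $|V_j|_\tau\le1/2$, and (4) gives $|\ell_T(V_n)|\le|V_n|_\tau$. Since $\mathbb E\widehat M=\ell_T(V_n)f^*$, Jensen's inequality yields $\mathcal R(\widehat M)\ge\lambda_p^{2r}/4\ge cL^{-4r}$. ∎

### B.5 Proof of Proposition 5

Take $f^*=c\sum_p\lambda_p^r(1+|p|)^{-1}e_p\in\mathcal F_r$. Let $\beta=\min k$ and $J=\lceil L^5\rceil$.

**Times $\tau\ge J$.** By Proposition 1, $M_n^{(T)}=\frac1n\sum_ia_ik_{x_i}$ with $a=\ell_T(z(I+zS)^{-1}y)$. Let $m=\lceil L\rceil$. Expanding the inverse gives
$$a_{m+1}=\sum_{U\subseteq\{1,\dots,m\}}(-1)^{|U|}\binom T{|U|+1}\eta^{|U|+1}S(U)\,y_{\min(U\cup\{m+1\})},$$
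where $S(U)$ is the product of the entries of $S$ along the increasing path through $U\cup\{m+1\}$.

For $i<j$ we have $\frac\beta{j-1}\le S_{ji}\le\frac1{j-1}$. Deleting one element of $U$ therefore multiplies $S(U)$ by at most $m/\beta^2$. It multiplies $\binom T{|U|+1}\eta^{|U|+1}$ by at most $(m+1)/(\tau-m)$.

With probability tending to one, $|y_1|\ge1/L$ and $\max_{i\le m+1}|y_i|\le L|y_1|$. On this event, the proper subsets contribute at most $L\sum_{d\ge1}(Cm^3/\tau)^d=O(1/L)$ times the term of the full set, in absolute value. So, for all $\tau\ge J$ simultaneously,
$$|a_{m+1}|\ge\frac{(\tau-m)^{m+1}\beta^m}{2L\,(m+1)!\,m!}\ge L^{L}.$$

With probability at least $1-2/n$, no other feature lies within $n^{-2}$ of $x_{m+1}$. Let $h$ be a fixed smooth bump rescaled to that neighborhood, with $h(x_{m+1})=1$. The eigenvalue assumption gives $\|\Sigma^{-1}h\|\le n^C$. Moreover $\langle M_n^{(T)},\Sigma^{-1}h\rangle=a_{m+1}/n$. Hence $\|M_n^{(T)}\|\ge L^Ln^{-C-1}\to\infty$ uniformly over these $T$.

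**Times $\tau<J$.** There are $O(J)$ such values of $T$. A frequency with $c/J\le\lambda_p\le1/(2J)$ shows that $\|f_T-f^*\|\ge\Delta:=L^{-C}$ for all of them.

By (7), $M'=\sum_{i>J}y_ig_i$ is the output when the first $J$ labels are set to zero. Apply (8) with $W_J=0$, and use (6), (9) and Lemma 8(i) with $\rho=J$. This gives $\mathbb E\|M'-f_T\|^2\le n^{-1+o(1)}$. So, with probability tending to one, $\|M'-f_T\|\le\Delta/4$ for all these $T$, and also $\max_{i\le J}|y_i|\le L$.

Let $\kappa=\Delta/(2JL)$ and fix $T$. If $\|g_i\|\le\kappa$ for all $i\le J$, then $\|M_n^{(T)}-f^*\|\ge\Delta/4$ on the preceding event.

Otherwise, the features determine an index $i\le J$ with $\|g_i\|>\kappa$. Condition on the features and on all noise variables except $\epsilon_i$. The inequality $\|M_n^{(T)}-f^*\|\le\kappa/J^2$ confines $\epsilon_i$ to an interval of length $2/J^2$. A union bound over $T$ leaves failure probability $O(1/J)$. ∎

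### B.6 Proof of Proposition 6

In (a) and (b), $\Pi_i=\prod_{j=i}^{n-1}(1-z/j)$.

**(a)** By (10), we may assume $\tau\ge L^2/4$. Use (8) with $J=1$. As in B.3, the terms with $i\ge\tau$ contribute $n^{-1+o(1)}$ to the mean square error.

For the other terms, $\xi_i/z=y_i-f^*$ when $i\ge2$, and $\xi_1/z=y_1-f^*/(1+z)$. Let $\omega=\sqrt{\tau/L}$ and fix a small $\delta>0$. Integrate over the right half-circle of radius $(1+\delta)\omega$ and the left half-circle of radius $(1-\delta)\omega$, joined along the imaginary axis. Crossing the pole at $-1$ changes the first term by a residue of modulus $n|f^*|(1-\eta)^T=o(n)$.

Factor $|1-z/j|^2=\big(1+\frac{|z|^2}{j^2}\big)\big(1-\frac{2j\operatorname{Re}z}{j^2+|z|^2}\big)$. The product formula for $\sinh$ and the inequality $\ln(1+a)\le a$ give
$$\ln\big|(1+\eta/z)^T\Pi_i\big|\le\frac\pi2|z|+\frac{\eta\tau}{2|z|^2}+\operatorname{Re}z\,\Big(\frac\tau{|z|^2}-\sum_{j=i}^{n-1}\frac j{j^2+|z|^2}\Big).$$
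The sum is $(1+o(1))L$, uniformly for $i<\tau$ and $z$ on the contour. The choice of radii therefore makes the last term nonpositive. The other two total at most
$$\frac\pi2(1+\delta)\omega+\frac{\eta L}{2(1-\delta)^2}\le(1-c)L,$$
by the hypothesis, if $\delta$ is small enough. Each of the $O(L^3)$ integrals thus has root mean square at most $n^{1-c+o(1)}$. Dividing by $n$ and using $f_T\to f^*$ proves (a).

**(b)** By (7), the output is Gaussian with variance $\sum_ig_i^2$. It suffices to show that this variance diverges. Since $g_n=\tau/n$, we may assume $\tau\le n^{3/2}$.

*Step 1: a saddle point.* Let $\omega\in(1,n^{4/5})$ solve $\omega^2\Lambda=\tau$, where $\Lambda=\ln(n/\omega)$. Then $L/5\le\Lambda\le L$ and $\omega\ge\sqrt{\tau/L}\ge cL$. Define
$$F(z)=(1+\eta/z)^T\,\Pi_2(z),\qquad\Phi(u)=\frac{\ln F(\omega u)}{\omega\Lambda}\quad\text{for }|u-\mathrm i|\le\tfrac12 .$$
On this disc, $|j-\omega u|\ge\max(j,\omega)/2$. Splitting the sum at $j=\omega$ gives $\sum_{j=2}^{n-1}(j-\omega u)^{-1}=\Lambda+O(1)$. Hence $\Phi'(u)\to-u^{-2}-1$ uniformly.

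By Hurwitz's theorem, $\Phi'$ has a zero $u_0=\mathrm i+o(1)$. By Cauchy's estimates, $\Phi''(u_0)\to2\mathrm i$ and $\Phi'''$ is uniformly bounded near $\mathrm i$. Put $z_0=\omega u_0$.

*Step 2: a contour through it.* Let $\mathcal C$ be the circle with center $\omega$ through $z_0$. It encloses zero. Writing $a=\operatorname{Re}z$, we have $|z|^2=b+2\omega a$ on $\mathcal C$, for a constant $b=(1+o(1))\omega^2$. Each $|1-z/j|^2$ is therefore affine in $a$, and
$$|1+\eta/z|^2=1+\frac\eta\omega-\frac{\eta(b/\omega-\eta)}{b+2\omega a}$$
is concave in $a$. So $\ln|F|$ is concave in $a$ on the upper half of $\mathcal C$. Since $F'(z_0)=0$, the modulus $|F|$ decreases away from $z_0$ along that arc.

*Step 3: the integral.* Let $v$ be signed arc length from $u_0$ in the $u$-plane. The square of the unit tangent at $u_0$ tends to $\mathrm i$. Thus
$$\Phi(u)-\Phi(u_0)=-(1+o(1))v^2+O(|v|^3).$$
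By Step 2, $|F|\le|F(z_0)|e^{-c\omega\Lambda}$ on the upper arc outside a small fixed neighborhood of $u_0$.

Now integrate $F(\omega u)(u-\bar u_0)$. Rescaling $v$ by $\sqrt{\omega\Lambda}$ and using dominated convergence, the integral over the upper arc has modulus $(2\sqrt\pi+o(1))|F(z_0)|/\sqrt{\omega\Lambda}$. The lower arc contributes $O(|F(z_0)|/(\omega\Lambda))$, because $u-\bar u_0$ vanishes at its saddle. Since $\omega\ge c\Lambda$, (4) gives
$$\big|\ell_T\big(z(z-\bar z_0)\Pi_2\big)\big|\ge c\,\omega|F(z_0)| .$$
As $\Pi_1=(1-z)\Pi_2$, the left side equals $n|(1-\bar z_0)g_2-g_1|$. Therefore $g_1^2+g_2^2\ge c|F(z_0)|^2/n^2$.

*Step 4: its size.* Take $z_1\in\mathcal C$ with $\operatorname{Re}z_1=-\eta/2$. Then $|1+\eta/z_1|=1$ and $|z_1|=(1+o(1))\omega$. By Step 2,
$$|F(z_0)|^2\ge|F(z_1)|^2=\prod_{j=2}^{n-1}\Big(1+\frac\eta j+\frac{|z_1|^2}{j^2}\Big)\ge n^\eta e^{(\pi-o(1))\omega}.$$
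For the last inequality, drop $\eta/j$ when $j\le\omega^{1.1}$ and use $\int_0^\infty\ln(1+v^{-2})\,dv=\pi$. Drop $|z_1|^2/j^2$ from the remaining factors, whose product is then at least $c(n/\omega^{1.1})^\eta$.

The hypothesis gives $\pi\omega\ge(2-\eta+c)L$, so the variance diverges.

**(c)** If $\tau\ge L^3$, take $x$ constant. Part (b) applies to every such sequence of times, so the risk exceeds 1 for large $n$, uniformly in $T$.

Otherwise take $x$ uniform. The output is constant on each of at most $KT\le KL^3/\eta$ intervals. On an interval of length $d$, a constant approximates $x$ with integrated squared error at least $d^3/12$. By convexity, the total error is at least $1/(12K^2T^2)$. ∎

### B.7 Proof of Proposition 7

Fix $z\in\Gamma_\tau$ and let $B=I-\alpha(I+z\Sigma)$. For $\lambda\in[0,1]$, write $b_\lambda=1-\alpha(1+z\lambda)$. By (5) and $\alpha=1/(4\tau)\le1/4$,
$$1-|b_\lambda|^2\ge\alpha+8\alpha^2\lambda|z|^2-2\alpha^2(1+\lambda|z|^2)\ge\frac\alpha2+6\alpha^2\lambda|z|^2. \tag{13}$$
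Since $\operatorname{Re}z\ge-1/2$, we also have
$$\Big|\frac{z\lambda}{1+z\lambda}\Big|\le\min(1,2|z|\lambda). \tag{14}$$

**Bias.** As $r\ge1/2$, we have $\|f^*\|_{\mathcal H}\le1$, and (14) gives $\|w\|_{\mathcal H}\le\min(1,2|z|)$. Taking means in (3) gives $\mathbb EW_j=(I-B^j)w$. By (13), $\|B^j\|_{\rm op}\le e^{-\alpha n/8}$ for $j>n/2$. Now (6) gives $\|\mathbb E\overline M-f_T\|\le2e\tau e^{-n/(32\tau)}$.

**Residuals.** Let $R_i=y_i-W_{i-1}(x_i)$. Let $\nu_i$ be $R_ik_{x_i}$ minus its conditional mean given the earlier examples. These are martingale differences, and
$$W_j-\mathbb EW_j=\alpha z\sum_{i\le j}B^{j-i}\nu_i. \tag{15}$$
We show by induction that $\mathbb E[|R_i|^2\mid x_i]\le12$. Suppose this holds for all $i\le j$, which is vacuous when $j=0$. For these $i$ and every deterministic $h\in\mathcal H$,
$$\mathbb E|\langle\nu_i,h\rangle_{\mathcal H}|^2\le12\langle h,\Sigma h\rangle_{\mathcal H}. \tag{16}$$
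Summing a geometric series in (15) and using (13) gives, for every $x$,
$$\operatorname{Var}W_j(x)\le12\,k(x,x)\sup_{\lambda\in[0,1]}\frac{\alpha^2|z|^2\lambda}{1-|b_\lambda|^2}\le2 .$$
Also $|f^*(x)-\mathbb EW_j(x)|\le3$. Hence $\mathbb E[|R_{j+1}|^2\mid x_{j+1}]\le1+9+2$, which closes the induction.

**Variance.** Let $\overline W=\frac2n\sum_{j>n/2}W_j$. Summing (15) over $j$ gives
$$\overline W-\mathbb E\overline W=\frac2n\sum_{i\le n}G_i(\Sigma)\nu_i,\qquad|G_i(\lambda)|\le\frac{2|z|}{|1+z\lambda|},$$
because $G_i(\lambda)$ is $\alpha z$ times a sum of consecutive powers of $b_\lambda$. Use $\|h\|=\|\Sigma^{1/2}h\|_{\mathcal H}$ and expand in eigenvectors of $\Sigma$, with eigenvalues $\lambda_p$. By (14) and (16),
$$\mathbb E\|\overline W-\mathbb E\overline W\|^2\le\frac Cn\sum_p\min(1,2|z|\lambda_p)^2\le\frac Cn|z|^{1/(2s)} .$$
Minkowski's inequality in (4) now gives
$$\big(\mathbb E\|\overline M-\mathbb E\overline M\|^2\big)^{1/2}\le\frac C{\sqrt n}\oint_{\Gamma_\tau}|z|^{1/(4s)-1}|dz|\le\frac{C\tau^{1/(4s)}}{\sqrt n}.$$
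For the last step, the leftmost point $z_-$ of $\Gamma_\tau$ is its closest point to zero. Thus $|z|\ge|z-z_-|/2\ge v/\pi$, where $v\le\pi\tau$ is the arc distance from $z_-$ to $z$.

Combining the two bounds with $\|f_T-f^*\|\le(r/\tau)^r$ gives the stated rate. ∎
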